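\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HL}{\mathcal{H}_{\text{HL},n}}
\newcommand{\EMA}{E_{\text{MA},n}}
\newcommand{\kl}{\operatorname{kl}}

\begin{document}

\title{A safe and optimal test of isotonic recalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Predictions that have been recalibrated by isotonic regression on $M$ observations remain slightly miscalibrated. This article determines by how much, and how many validation observations are needed to detect it, when the event probability is a smooth increasing function of the score. The optimal growth rate of an e-value is asymptotically $K/(6M)$ per observation, where $K$ is the number of distinct recalibrated values. Exactly two thirds of the asymptotic squared error of isotonic regression is miscalibration. We construct an e-value that attains the optimal rate without estimating anything from the outcomes: it bets on a moving average of the sorted predictions. Its power tends to one as soon as the validation sample is of larger order than $M^{2/3}$, and no test has power below that order. At the critical order we find the best possible limiting power and attain it. The classical and the feasible safe Hosmer-Lemeshow tests both need a validation sample of order at least $M$.
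\end{abstract}

\section{Introduction}

Let $(X,Y)$ consist of a real-valued score and a binary outcome, and let $\hat\pi$ be the isotonic regression \citep{Ayer1955} of outcome on score in a recalibration set $\R$ of $M$ independent copies of $(X,Y)$. The recalibrated prediction for a new case is $P=\hat\pi(X)$ \citep{Zadrozny2002}. An auditor receives a validation sample $(P_i,Y_i)_{i=1}^n$ and tests the hypothesis of calibration,
\[
\HL=\{\PP \mid (P_i,Y_i)_{i=1}^n \text{ are iid and } \E_\PP(Y_i\mid P_i)=P_i \text{ almost surely}\}.
\]

\citet{Henzi2024} carry out this experiment to illustrate their safe Hosmer-Lemeshow (eHL) test. On credit card data with $M=12000$ and $n=6000$, isotonic recalibration lowers the e-value from $7\cdot10^{28}$ to $20.04$, which is on the border of significance. The null hypothesis cannot be expected to hold exactly here, because $\hat\pi$ is an estimate. Their main theorem assigns to every alternative $\QQ$ a growth rate $D(\QQ)>0$ at which evidence eventually accumulates. We ask what this growth rate is when the alternative is itself produced by isotonic regression, and how large $n$ must be before an auditor can profit from it.

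For the size of the miscalibration, upper bounds are available. \citet{vanderLaan2023} show that the squared calibration error of isotonic recalibration is of order at most $M^{-2/3}$. \citet{Rossellini2026} find the largest possible number of fitted values and deduce a distribution-free bound on the expected calibration error. Exact constants are known for the distance of $\hat\pi$ from the true regression function \citep{Brunk1970,Durot2007}. That distance is only an upper bound for the calibration error, since it also counts the information lost by pooling. We are not aware of an exact result for the calibration error itself.

For testing, the classical test of \citet{Hosmer1980} and the split likelihood ratio tests of \citet{Henzi2024} and \citet{Delong2025} look for deviations of unknown form. So do the minimax tests of \citet{Lee2023} and the sharp version discussed by \citet{Kipnis2026}. Isotonic recalibration leaves errors of size $M^{-1/3}$ on about $M^{1/3}$ prediction values. If the signs of these errors were unpredictable, detecting them would require $n$ of order $M^{5/6}$.

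In Section \ref{sec:rate}, we show that the growth rate is
\[
D(\QQ)=(1+o_P(1))\,\frac{K}{6M},
\]
where $K$ is the number of values of $\hat\pi$. The constant does not depend on the distribution of the data, within the smooth and strictly increasing case that we consider.

In Section \ref{sec:evalue}, we show that the errors can be read off from the predictions, including their signs. A bet on a moving average of the sorted $P_i$ does asymptotically as well as an oracle that knows $\R$ and the distribution of $(X,Y)$. This lowers the required sample size to order $M^{2/3}$, which is optimal, including the constant. It is well known that smoothing improves an isotonic estimator \citep{Mukerjee1988,Mammen1991,Groeneboom2010}, and our bet borrows this idea. The new point is that the auditor can do the smoothing without the scores or the recalibration set, and accurately enough already at the smallest sample size at which detection is possible. We also prove that the classical and the feasible eHL test have no power when $n=o(M)$. Section \ref{sec:application} returns to the credit card example.

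\section{The growth rate after isotonic recalibration}\label{sec:rate}

\subsection{Preliminaries}

Isotonic regression uses the scores only through their order, so a continuously distributed score can be replaced by its quantile. We make the following assumption throughout.
\begin{itemize}
\item[(A)] $X$ is uniform on $[0,1]$, and $\mu(x)=\E(Y\mid X=x)$ is twice continuously differentiable on $[0,1]$, with $0<\mu<1$ and $\mu'>0$.
\end{itemize}
We write
\[
v=\mu(1-\mu),\qquad \gamma=(\mu'^2/v)^{1/3},\qquad \rho=M^{-1/3}.
\]
The letters $c,C$ denote positive constants that may depend on $\mu$ and may change from line to line.

Let $x_1<\dots<x_M$ be the scores in $\R$ and $y_1,\dots,y_M$ their outcomes. The fitted values $\hat\pi_1\le\dots\le\hat\pi_M$ are the slopes of the greatest convex minorant of the cumulative sums of the $y_i$. We set $\hat\pi(x)=\hat\pi_{i(x)}$, where $i(x)$ is the first index with $x_i\ge x$, or $M$ if there is none. To keep logarithms finite, fitted values $0$ and $1$ are replaced by $1/M$ and $1-1/M$. This does not change the level sets of $\hat\pi$, which we call \emph{blocks}.

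Let $K$ be the number of blocks, $J(x)$ the block containing $x$, $L(x)$ its length, and $\bar\pi(x)$ the average of $\mu$ over $J(x)$. Let $\QQ_M$ be the distribution of $(P,Y)$ given $\R$. Then $\E(Y\mid P,\R)=\bar\pi(X)$.

An e-variable for $\HL$ is a nonnegative statistic with expectation at most one under every distribution in $\HL$. The growth rate of \citet{Henzi2024} is
\[
D(\QQ)=\max_{f}\ \E_\QQ\left[Y\log\frac{f(P)}{P}+(1-Y)\log\frac{1-f(P)}{1-P}\right],
\]
where $f\colon[0,1]\to[0,1]$ is nondecreasing. Since $\bar\pi(X)$ is an increasing function of $P$, it attains the maximum for $\QQ_M$. With $\kl$ denoting the Kullback-Leibler divergence of two Bernoulli distributions,
\[
D(\QQ_M)=\int_0^1\kl\big(\bar\pi(x),\hat\pi(x)\big)\,dx .
\]

\subsection{The Brownian case}

We first treat the local limit of the problem. Let $W$ be a two-sided Brownian motion and $G(t)=W(t)+t^2/2$. Let $\underline G$ be the greatest convex minorant of $G$, let $\sigma(t)$ be its right derivative, and put $\Gamma=G-\underline G$.

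Call $(\sigma,a,b)$ a \emph{chord} of a function $f$ if $a\le0\le b$ and some line of slope $\sigma$ lies below $f$ and touches it at $a$ and at $b$. Almost surely, no line below $G$ touches it at $0$, because $\liminf_{t\downarrow0}W(t)/t=-\infty$. Nor does such a line touch $G$ in three disjoint closed intervals with rational endpoints. Indeed, the path on the first two intervals determines the line, and the height of the path over the third is then continuously distributed. Hence $G$ has exactly one chord $(\sigma,a,b)$, with $a<0<b$ and $\sigma=\sigma(0)$.

Chords have the following continuity property, in which $f_m$ may equal $+\infty$ outside a growing interval.
\begin{itemize}
\item[(C)] If $f_m\to G$ locally uniformly and $f_m(t)\ge ct^2-C$ for all $m$ and $t$, then any chords of $f_m$ converge to the chord of $G$.
\end{itemize}
To see this, note that the line of a chord has a value in $[-C,f_m(0)]$ at $0$ and lies below $f_m(\pm1)$. So the slopes are bounded, and therefore so are the points of contact. Every limit point is a chord of $G$.

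Put $\tau=b-a$, $\zeta=(a+b)/2$ and $\kappa=\E\sigma^2$. The slope $\sigma$ is distributed as $2^{2/3}Z$, where $Z$ has Chernoff's distribution. The latter has a density and $\E Z^2\approx0.26356$ \citep{Groeneboom2001}, so $\kappa\approx0.664$. In the limit, $\sigma$ is the estimation error at a point, $\sigma-\zeta$ is the calibration error, and $\tau$ is the length of the block.

\begin{lem}\label{lem:brownian}
We have $\E(\sigma-\zeta)^2=2\kappa/3$ and $\E(1/\tau)=2\kappa$.
\end{lem}

Both identities have precedents. The first is a form of the energy balance for the inviscid Burgers equation with white noise initial data \citep{Burgers1974,Frachebourg2000}. The second concerns the intensity of vertices studied by \citet{Groeneboom2011}, and the integration by parts used for it follows \citet{Meyer2000}. See \citet{Janson2013} for related identities. We give a direct proof in the form needed here.

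\begin{proof}
The process $u\mapsto G(t+u)-G(t)-tu$ has the law of $G$. Hence $(\sigma(t)-t,\Gamma(t))$ is stationary, jointly with the increments of $W$. Moving the origin to a point $t\in(a,b)$ in this way preserves $\sigma-\zeta$ and $\tau$, and turns $\zeta$ into $\zeta-t$. For measurable $\phi\ge0$, it follows that
\[
\int\E\big[\one\{a<t<b\}\,\tau^{-1}\phi(\sigma-\zeta,\tau,\zeta-t)\big]\,dt
=\int\E\big[\one\{a<-t<b\}\,\tau^{-1}\phi(\sigma-\zeta,\tau,\zeta)\big]\,dt .
\]
The right side equals $\E\phi(\sigma-\zeta,\tau,\zeta)$. So, given $(\sigma-\zeta,\tau)$, the midpoint $\zeta$ is uniform on $(-\tau/2,\tau/2)$. In particular,
\begin{equation}\label{eq:uniform}
\E(\sigma\zeta)=\E\zeta^2=\E\tau^2/12,\qquad \E(ab)=-\E\tau^2/6 .
\end{equation}

Now perturb the path. Let $g(t)=t^2/2$, or $g(t)=\max(-\eta,\min(t,\eta))$ with $0<\eta\le1$. For $|\theta|\le1/2$, let $(\sigma_\theta,a_\theta,b_\theta)$ be a chord of $G_\theta=G+\theta g$, and let $\Gamma_\theta=-\underline{G_\theta}(0)$. Again $a_\theta<0<b_\theta$. By the argument for (C), these four variables are bounded in absolute value by $C(1+\sup_t(|W(t)|-t^2/8))$, which has moments of all orders.

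Write $[f]_{u,u'}=(f(u')-f(u))/(u'-u)$. For $u<0<u'$ we have $[G_\theta]_{u,b_\theta}\le\sigma_\theta\le[G_\theta]_{a_\theta,u'}$. Using this both at $\theta$ and at $0$ gives
\[
\theta[g]_{a,b_\theta}\le\sigma_\theta-\sigma\le\theta[g]_{a_\theta,b}.
\]
By (C), the derivative of $\sigma_\theta$ at $\theta=0$ is $[g]_{a,b}$. The bounds above allow us to differentiate under expectations.

Take $g(t)=t^2/2$, so that $[g]_{a,b}=\zeta$. Since
\[
-\Gamma_\theta=\min_{u<0<u'}\left\{\frac{u'G(u)-uG(u')}{u'-u}-\frac{\theta uu'}{2}\right\},
\]
the difference $\Gamma_\theta-\Gamma(0)$ lies between $\theta ab/2$ and $\theta a_\theta b_\theta/2$. So the derivative of $\Gamma_\theta$ at $0$ is $ab/2$. Brownian scaling gives $\E\sigma_\theta^2=(1+\theta)^{2/3}\kappa$ and $\E\Gamma_\theta=(1+\theta)^{-1/3}\E\Gamma(0)$. Differentiating these two equations and using \eqref{eq:uniform}, we obtain
\begin{equation}\label{eq:balance}
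\E\tau^2=4\kappa,\qquad \E\Gamma(0)=\E\tau^2/4=\kappa .
\end{equation}
Thus $\E(\sigma-\zeta)^2=\kappa-\E\tau^2/12=2\kappa/3$.

For the second choice of $g$, differentiating the Cameron-Martin formula gives
\[
\E\left[\frac{|(a,b)\cap(-\eta,\eta)|}{2\eta\,\tau}\right]
=\E\left[\sigma\,\frac{W(\eta)-W(-\eta)}{2\eta}\right]
=\E\int_0^1(\sigma(t)-t)\,dW_\eta(t).
\]
Here $W_\eta(t)$ is the average of $W$ over $[t-\eta,t+\eta]$, and the last step uses stationarity. As $\eta\downarrow0$, the left side increases to $\E(1/\tau)$. The integrand on the right has bounded variation. By integration by parts and dominated convergence, the right side tends to the expectation of the Riemann-Stieltjes integral $\int_0^1(\sigma(t)-t)\,dW(t)$. Since $dW=(\sigma(t)-t)\,dt+d\Gamma$, this integral equals
\[
\int_0^1(\sigma(t)-t)^2dt+\Big[(\sigma(t)-t)\Gamma(t)\Big]_0^1-\int_0^1\Gamma(t)\,d\sigma(t)+\int_0^1\Gamma(t)\,dt .
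\]
The second term has mean zero by stationarity. The third vanishes, because $\sigma(t)$ increases only where $\Gamma(t)=0$. Hence $\E(1/\tau)=\kappa+\E\Gamma(0)=2\kappa$ by \eqref{eq:balance}.
\end{proof}

\subsection{The exact size of the miscalibration}

We can now state the result for binary data. Integrals without limits are over $[0,1]$.

\begin{thm}\label{thm:rate}
Let $w$ be a continuous function on $[0,1]$. As $M\to\infty$, the following limits hold in probability.
\begin{itemize}
\item[(i)] The estimation error and the calibration error satisfy
\[
M^{2/3}\int w\,\frac{(\hat\pi-\mu)^2}{v}\to\kappa\int w\gamma,\qquad
M^{2/3}\int w\,\frac{(\hat\pi-\bar\pi)^2}{v}\to\frac{2\kappa}{3}\int w\gamma .
\]
\item[(ii)] The number of blocks satisfies $M^{-1/3}K\to2\kappa\int\gamma$.
\item[(iii)] The growth rate satisfies $M^{2/3}D(\QQ_M)\to d_\mu$, where $d_\mu=(\kappa/3)\int\gamma$. Consequently,
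\[
\frac{6M\,D(\QQ_M)}{K}\to1 .
\]
\end{itemize}
\end{thm}

The first limit in (i) is of the known type and is included for comparison. For $w=v$, part (i) describes the decomposition of the excess Brier score,
\[
\int(\hat\pi-\mu)^2=\int(\hat\pi-\bar\pi)^2+\int(\bar\pi-\mu)^2 .
\]
Two thirds of it is miscalibration, and one third is discrimination lost by pooling. Since $w$ is arbitrary, the same proportions hold in every range of scores.

Part (iii) can be compared with recalibration on a fixed number $K$ of bins chosen in advance. There the usual chi-squared approximation gives a divergence of about $K/(2M)$ on average. A block chosen by isotonic regression thus contributes a third as much miscalibration as a fixed bin.

The proof uses three lemmas from Appendix \ref{sec:appendix}. The number of blocks needs more than weak convergence, because arbitrarily short blocks count as much as long ones.

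\begin{proof}[Proof of Theorem \ref{thm:rate}]
It suffices to argue conditionally on an arbitrary sequence of regular designs, as defined in \eqref{eq:regular}. Fix $\epsilon>0$, and let $\phi_M(x)$ be one of
\[
M^{2/3}\frac{(\hat\pi(x)-\mu(x))^2}{v(x)},\qquad
M^{2/3}\frac{(\hat\pi(x)-\bar\pi(x))^2}{v(x)},\qquad
\min\Big(\frac{\rho}{L(x)},\frac1\epsilon\Big).
\]
If $x^\circ$ is the midpoint of $J(x)$, then $\bar\pi(x)-\mu(x)=\mu'(x)(x^\circ-x)+O(L(x)^2)$. By Lemma \ref{lem:local}, for $x\in(0,1)$ the variable $\phi_M(x)$ therefore converges in distribution to
\[
\phi(x)=\gamma(x)\sigma^2,\qquad \gamma(x)(\sigma-\zeta)^2,\qquad \min\big(\gamma(x)/\tau,1/\epsilon\big),
\]
respectively. At two distinct points the convergence is joint, with independent limits.

By Lemma \ref{lem:bounds}(i), every moment of $\phi_M(x)$ is bounded uniformly in $M$ and $x\in[\rho,1-\rho]$. Dominated convergence shows that the mean of $\int_\rho^{1-\rho}w\phi_M$ tends to $\int w\,\E\phi$ and that its variance tends to zero. The rest of $[0,1]$ contributes $o_P(1)$, by \eqref{eq:integrals} in the first two cases and by boundedness in the third. Part (i) now follows from Lemma \ref{lem:brownian}.

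For part (ii), note that $K=\int 1/L$. For large $M$, a block shorter than $\epsilon\rho$ contains at most $3\epsilon N$ of the $x_i$, where $N=\lfloor M^{2/3}\rfloor$. With $K_\epsilon$ as in Lemma \ref{lem:small},
\[
0\le\rho K-\int\min(\rho/L,1/\epsilon)\le\rho K_{3\epsilon}.
\]
The integral converges to $\int\E\min(\gamma/\tau,1/\epsilon)$, which increases to $2\kappa\int\gamma$ as $\epsilon\downarrow0$. Lemma \ref{lem:small} gives $\limsup_M\rho\,\E K_{3\epsilon}\le C\epsilon^{1/4}$, and (ii) follows.

For part (iii), recall that $\bar\pi$ is bounded away from $0$ and $1$ and that $\hat\pi\in[1/M,1-1/M]$. Hence
\[
\kl(\bar\pi,\hat\pi)=\frac{(\hat\pi-\bar\pi)^2}{2\bar\pi(1-\bar\pi)}+O\big(|\hat\pi-\bar\pi|^3\log M\big).
\]
By \eqref{eq:integrals}, the remainder integrates to $o_P(M^{-2/3})$, and $\bar\pi(1-\bar\pi)/v\to1$ uniformly in probability. The claim follows from (i) with $w=1$ and from (ii).
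\end{proof}

\section{Construction of an optimal e-value}\label{sec:evalue}

\subsection{A bet based on the predictions alone}

The sorted predictions trace out the step function $\hat\pi$, which oscillates around the smooth curve $\mu$. A prediction that lies above the average of its neighbours is therefore likely to be too high. Algorithm \ref{alg:ma} bets accordingly. It needs no sample split, does not depend on the order of the observations, and takes linear time after sorting.

\begin{algorithm}[ht]
\caption{Construction of the moving average e-value $\EMA$}\label{alg:ma}
\begin{algorithmic}[1]
\State \textbf{Parameter:} half-width $k\in\mathbb{N}$
\State sort the predictions, $P_{(1)}\le\dots\le P_{(n)}$
\For{$j=1,\dots,n$}
\State $\tilde q_j\gets$ average of $P_{(l)}$ over all $l$ with $|l-j|\le\min(k,\,j-1,\,n-j)$
\EndFor
\For{$i=1,\dots,n$}
\State $q_i\gets$ average of $\tilde q_j$ over all $j$ with $P_{(j)}=P_i$
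\EndFor
\State \textbf{return} $\EMA=\prod_{i=1}^n(q_i/P_i)^{Y_i}\big((1-q_i)/(1-P_i)\big)^{1-Y_i}$
\end{algorithmic}
\end{algorithm}

Under $\HL$ and given all predictions, the outcomes are independent Bernoulli$(P_i)$ variables and the $q_i$ are constants. So $\EMA$ is an e-variable for all $n$ and $k$, whatever the origin of the predictions. Its conditional null distribution is also known and can be simulated. Rejecting when $\EMA$ exceeds the $(1-\alpha)$-quantile of that distribution gives a test of level $\alpha$, which we call the \emph{conditional test}.

In the next theorem, $n$ and $k$ depend on $M$, and probabilities refer to both samples. The competing tests and e-variables may depend on $\mu$ and $\R$, provided that they are valid for $\HL$ for each fixed $\R$. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{thm}\label{thm:power}
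Let $M\to\infty$. In (i) and (ii), suppose that for some $\delta>0$ and all large $M$,
\begin{equation}\label{eq:bandwidth}
M^{-1/3+\delta}\le k/n\le M^{-1/6-\delta}.
\end{equation}
\begin{itemize}
\item[(i)] If $nM^{-2/3}\to\infty$, then
\[
\log\EMA=(1+o_P(1))\,\frac{nK}{6M},
\]
and every e-variable $E'$ satisfies $\log E'\le(1+o_P(1))\,nK/(6M)$.
\item[(ii)] If $d_\mu nM^{-2/3}\to\lambda\in(0,\infty)$, then $\log\EMA$ converges in distribution to $\mathcal N(\lambda,2\lambda)$. The power of the conditional test tends to $\Phi(\sqrt{2\lambda}-z_\alpha)$, and no test of level $\alpha$ has larger limiting power.
\item[(iii)] If $nM^{-2/3}\to0$, then every test of level $\alpha$ has power at most $\alpha+o(1)$.
\end{itemize}
\end{thm}

In (ii), $2\lambda$ is the limit of $nK/(3M)$, so the best possible power can be computed from $n$, $M$ and $K$ alone. The auditor does not have to know $M$ to attain it. The choice $k=\lceil n^{7/10}\rceil$ satisfies \eqref{eq:bandwidth} in the whole range $cM^{2/3}\le n\le CM$.

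\begin{proof}[Proof of Theorem \ref{thm:power}]
Let $X_1,\dots,X_n$ be the unobserved validation scores. Put $\bar P_i=\bar\pi(X_i)$ and $\Delta_i=\bar P_i-P_i$. Given $\R$ and the predictions, the outcomes are independent Bernoulli$(\bar P_i)$ variables. Let $E^*$ be the product in Algorithm \ref{alg:ma} with $\bar P_i$ in place of $q_i$. It is the likelihood ratio of $\QQ_M^n$ to $\PP_M^n$, where $\PP_M$ is the calibrated distribution with the same marginal of $P$ as $\QQ_M$.

The main step is to show that, if $n\rho^2\ge c$ and \eqref{eq:bandwidth} holds, then
\begin{equation}\label{eq:S}
S:=\sum_{i=1}^n(q_i-\bar P_i)^2=O_P\big(n\rho^2M^{-\delta}\log^4M\big).
\end{equation}
Fix $\R$ in the event of Lemma \ref{lem:bounds}(ii), and take expectations over the validation scores. Put $h=k/n$ and $e=\hat\pi-\mu$. Let $X_{(1)}<\dots<X_{(n)}$ be the sorted scores, with $X_{(0)}=0$ and $X_{(n+1)}=1$. Then $P_{(j)}=\hat\pi(X_{(j)})$, and
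\[
\tilde q_j-\mu(X_{(j)})=U_j+V_j,
\]
where $U_j$ and $V_j$ are the averages of $e(X_{(l)})$ and of $\mu(X_{(l)})-\mu(X_{(j)})$ over the window around $j$.

For $|l-j|\le k$, the difference $X_{(l)}-X_{(j)}$ is a beta variable up to sign. It has mean $(l-j)/(n+1)$, variance at most $k/n^2$ and fourth moment at most $Ch^4$. The means cancel because the window is symmetric. A Taylor expansion of $\mu$ at $X_{(j)}$ therefore gives
\[
\sum_{j=1}^n\E V_j^2\le C(h+nh^4).
\]

For $k<j\le n-k$, condition on $I=(X_{(j-k-1)},X_{(j+k+1)})$. The $2k+1$ scores in the window then form a uniform sample from $I$. So $U_j$ has conditional mean $|I|^{-1}\int_Ie$. Its conditional variance is at most the conditional mean of $(2k+1)^{-2}\sum_{|l-j|\le k}e(X_{(l)})^2$. Since $\E|I|^{-2}\le Ch^{-2}$, the bound \eqref{eq:partial} yields
\[
\sum_{k<j\le n-k}\E U_j^2\le Cn\log^4M\left(\frac1{Mh}+\frac{\rho^4}{h^2}\right)+\frac{n}{2k+1}\int e^2 .
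\]
For $j\le k$, the window is $\{1,\dots,2j-1\}$. Hardy's inequality, \eqref{eq:sup} and \eqref{eq:integrals} give
\[
\sum_{j\le k}\E U_j^2\le4\,\E\sum_{l\le2k}e(X_{(l)})^2\le C\,(k\rho^2+n/M)\log^3M .
\]
The same bound holds for $j>n-k$.

It remains to account for ties. Averaging over ties is an orthogonal projection, so it does not increase the sum of squares of the $U_j+V_j$. Given the predictions, the scores are independent and uniform on their blocks. Hence the tie averages of the $\mu(X_i)$ differ from the $\bar P_i$ by an expected sum of squares of at most $C\sum_J|J|^2\le C\rho\log M$, where the sum is over the blocks. Collecting terms,
\[
\E S\le Cn\rho^2\log^4M\left(\frac{h^4}{\rho^2}+\frac\rho h+\frac{\rho^2}{h^2}+\frac1k+h+\rho+\frac{h+\rho}{n\rho^2}\right).
\]
Every term in the bracket is $O(M^{-\delta})$, which proves \eqref{eq:S}.

For part (i), note that $q_i\in[1/M,1-1/M]$. Given $\R$ and the predictions, $\log(\EMA/E^*)$ thus has mean $-\sum_i\kl(\bar P_i,q_i)=O(S\log M)$ and variance $O(S\log^2M)$. By \eqref{eq:S}, it is $o_P(n\rho^2)$. Given $\R$, the variable $\log E^*$ has mean $nD(\QQ_M)$ and variance at most
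\[
Cn\int\Big((\hat\pi-\bar\pi)^2+|\hat\pi-\bar\pi|^3\log^2M\Big)=O_P(n\rho^2).
\]
So, for every sequence $n$,
\begin{equation}\label{eq:oracle}
\log E^*=nD(\QQ_M)+O_P(\sqrt n\,\rho).
\end{equation}
Theorem \ref{thm:rate}(iii) gives the first claim. For any e-variable $E'$, the ratio $E'/E^*$ has expectation at most one under $\QQ_M^n$. Hence $\log E'\le\log E^*+O_P(1)$, which gives the second claim.

In part (ii), $\sum_i|\Delta_i|^3\to0$ in probability by \eqref{eq:integrals}. Theorem \ref{thm:rate}(i), Chebyshev's inequality and \eqref{eq:S} then show that, in probability,
\[
\max_i|\Delta_i|\to0,\qquad \sum_{i=1}^n\frac{\Delta_i^2}{\bar P_i(1-\bar P_i)}\to2\lambda,\qquad S\to0 .
\]
Write $\log\EMA=\sum_i\log(1+u_i)$ with $u_i=(q_i-P_i)(Y_i-P_i)/(P_i(1-P_i))$, and condition on $\R$ and the predictions. Whether the outcomes have means $P_i$ or $\bar P_i$, the $u_i$ are independent and uniformly $o(1)$, and $\sum_iu_i^2\to2\lambda$. The sum $\sum_iu_i$ has variance tending to $2\lambda$. Its mean is $0$ in the first case and tends to $2\lambda$ in the second. By Lindeberg's theorem, the conditional law of $\log\EMA$ tends to $\mathcal N(-\lambda,2\lambda)$ and $\mathcal N(\lambda,2\lambda)$, respectively. This gives the power of the conditional test.

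The same limits hold for $\log E^*$. By the Neyman-Pearson lemma for $\PP_M^n$ against $\QQ_M^n$, no test of level $\alpha$ has larger limiting power.

In part (iii), Pinsker's inequality bounds the total variation distance between $\QQ_M^n$ and $\PP_M^n$ by $\sqrt{nD(\QQ_M)/2}$, which tends to zero in probability.
\end{proof}

\subsection{Comparison with existing tests}

The feasible eHL test of \citet{Henzi2024} selects $m=\lfloor sn\rfloor$ validation pairs at random and fits an isotonic regression of $Y$ on $P$ to them. On a level set with $r$ observations and $r_1$ events, it predicts $(r_1+1/2)/(r+1)$, and between level sets it interpolates linearly. It then bets these probabilities on the remaining pairs. The e-values of $B$ such splits are averaged.

We also consider alternatives with the same magnitudes of error as $\QQ_M$ but arbitrary signs. For signs $\xi=(\xi_J)$, let $\QQ_M^\xi$ have the same marginal of $P$ as $\QQ_M$. Its event probability is $\hat\pi+\xi_J(\bar\pi-\hat\pi)$ on each block $J\subseteq[\rho,1-\rho]$, and $\hat\pi$ on the other blocks. By \eqref{eq:sup}, this is well defined with probability tending to one.

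\begin{prop}\label{prop:compare}
Let $n,M\to\infty$.
\begin{itemize}
\item[(i)] If $n=o(M)$, the feasible eHL e-value with fixed $s\in(0,1)$ and fixed $B$ tends to zero in probability.
\item[(ii)] If $n=o(M)$, the classical Hosmer-Lemeshow test at level $\alpha$ has power at most $\alpha+o(1)$. Here the test uses a fixed number $g$ of equally populated bins and $g$ degrees of freedom, and ties are broken by the index of the observation.
\item[(iii)] If $n=o(M^{5/6})$ and the signs $\xi_J$ are independent and symmetric, every test of level $\alpha$ has average power at most $\alpha+o(1)$ against $\QQ_M^\xi$.
\end{itemize}
\end{prop}

For $M^{2/3}\ll n\ll M$, the eHL e-value thus tends to zero while $\EMA$ tends to infinity on the same data. The eHL test tries to correct one isotonic regression with a second, noisier one. Part (iii), which uses the standard second moment method \citep{Ingster2003}, shows that any improvement beyond $M^{5/6}$ has to come from predicting the signs.

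\begin{proof}
For (i), it suffices to treat one split. Let $q(x)$ be the probability bet on a case with score $x$, and fix $x\in(0,1)$. Form the local process $G_m$ from the proof of Lemma \ref{lem:local} for the $m$ selected pairs, sorted by score. The regression on $P$ uses the same cumulative sums, but keeps only the knots at which $P$ changes.

A block of $\hat\pi$ that is longer than $\eta m^{-1/3}$ and comes within $Tm^{-1/3}$ of $x$ must contain one of a bounded number of grid points, for fixed $\eta$ and $T$. As $\rho=o(m^{-1/3})$, Lemma \ref{lem:bounds}(i) shows that the probability of such a block tends to zero. So the mesh of the retained knots tends to zero on compact sets. Their linear interpolation therefore converges to $G$, and it inherits the convex lower bound $ct^2-O_P(1)$ from $G_m$.

By (C), its chord converges to $(\sigma,a,b)$, where $a<0<b$. With probability tending to one, the corresponding level set thus contains scores on both sides of $x$. Its size is of order $m^{2/3}$ in probability, so $q(x)$ differs from its fitted value by $O_P(m^{-2/3})$. Also $\bar\pi(x)-\mu(x)=O_P(\rho)$. Hence $m^{1/3}(q(x)-\bar\pi(x))$ converges in distribution to a positive multiple of $\sigma$.

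Since $\sigma$ has no atom at zero, the limiting expected measure of $\{x:|q(x)-\bar\pi(x)|\le\eta m^{-1/3}\}$ tends to zero with $\eta$. It follows that $m^{2/3}\int(q-\bar\pi)^2$ is bounded away from zero in probability.

Let $E_1$ and $E_1^*$ be the products over the remaining $n-m$ pairs for the bets $q$ and $\bar\pi$. The inequality $\sqrt{q\bar\pi}+\sqrt{(1-q)(1-\bar\pi)}\le1-(q-\bar\pi)^2/2$ bounds the conditional mean of $(E_1/E_1^*)^{1/2}$. By Markov's inequality,
\[
\log E_1\le\log E_1^*-(n-m)\int(q-\bar\pi)^2+O_P(1).
\]
By \eqref{eq:oracle}, $\log E_1^*=O_P(1+n\rho^2)=o_P(n^{1/3})$. The subtracted term is of order at least $n^{1/3}$, so $E_1\to0$.

For (ii), let $\Sigma(x)=\sum_i\Delta_i\one\{X_i\le x\}$. Given $\R$, its mean is $n\int_0^x(\bar\pi-\hat\pi)$. The integral of $\bar\pi-\mu$ over each block vanishes, so this mean is $O_P(nM^{-1/2})$ uniformly in $x$ by Lemma \ref{lem:bounds}(ii) and (iii). Symmetrization and Doob's inequality bound the largest deviation from the mean by $O_P(\sqrt n\,\rho)$. Hence $\sup_x|\Sigma(x)|=o_P(\sqrt n)$.

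Since $\Delta_i$ is constant on ties, its sum over a bin is an increment of $\Sigma$. Given $\R$ and the predictions, the $g$ bin sums of $Y_i-P_i$ are therefore independent and asymptotically normal, with means $o_P(\sqrt n)$. For a bin with $r$ observations and average prediction $p$, the variance is at most $rp(1-p)+o_P(n)$. The test statistic divides the squared bin sum by $rp(1-p)$, which is of order $n$. So it is asymptotically stochastically bounded by $\chi^2_g$.

For (iii), put $d_J=\int_J(\bar\pi-\hat\pi)^2/(\hat\pi(1-\hat\pi))$ for blocks $J\subseteq[\rho,1-\rho]$. Let $\xi'$ be an independent copy of $\xi$. Under $\PP_M^n$, the likelihood ratio averaged over the signs has second moment
\[
\E_{\xi,\xi'}\Big(1+\sum_J\xi_J\xi'_Jd_J\Big)^n\le\prod_J\cosh(nd_J)\le\exp\Big(\frac{n^2}{2}\sum_Jd_J^2\Big).
\]
By Lemma \ref{lem:bounds}, with probability tending to one $\sum_Jd_J^2\le C\int_\rho^{1-\rho}L\,(\hat\pi-\bar\pi)^4$, and this is $O_P(M^{-5/3})$. The second moment tends to one, so the total variation distance between the mixture and $\PP_M^n$ tends to zero.
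\end{proof}

\section{Application: the credit card example}\label{sec:application}

The results allow a rough calculation for the example of \citet{Henzi2024}, using only its sample sizes. With $n=M/2$, the leading term of the optimal expected log e-value is $K/12$. By Jensen's inequality,
\[
\int\gamma\le\left(\int\frac{\mu'}{\sqrt{\mu(1-\mu)}}\right)^{2/3}\le\pi^{2/3}\approx2.145
\]
for every $\mu$ satisfying (A). For $M=12000$, the leading term of $K$ is therefore at most about $65$, and that of the optimal expected log e-value is at most about $5.4$. The reported e-value has logarithm $3.0$.

This suggests that even an oracle should expect only moderate evidence in this design, so that a borderline result is unsurprising. The calculation ignores lower order terms, and we have not checked (A) for these data.

\section{Discussion}

This article quantifies the miscalibration left by isotonic recalibration and gives an e-value that extracts all the available evidence, to first order. The order $M^{2/3}$ separates validation samples that no test can use from those on which a simple test succeeds. The moving average e-value is aimed at this particular alternative and has no power against some others. For instance, it equals one when all predictions coincide. Averaging it with the eHL e-value retains the power of both, at a cost of at most $\log2$ in the log e-value.

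Validity holds in finite samples and without (A). The statements about power are asymptotic, for a fixed smooth and strictly increasing $\mu$, and we have not studied their finite sample accuracy. Proposition \ref{prop:compare}(i) concerns the feasible eHL test and does not cover the ideal version that averages over all permutations.

\citet{Henzi2024} also consider bagged isotonic recalibration. Bagging reduces the estimation noise, but it also refines the level sets, so a larger share of the remaining error may count as miscalibration. Whether it lowers or raises the asymptotic growth rate remains open.

\appendix

\section{Auxiliary results on binary isotonic regression}\label{sec:appendix}

Call the design $x_1,\dots,x_M$ \emph{regular} if, for all intervals $I\subseteq[0,1]$,
\begin{equation}\label{eq:regular}
\big|\#\{i:x_i\in I\}-M|I|\big|\le C_0\big(\sqrt{M|I|\log M}+\log M\big).
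\end{equation}
For a large absolute constant $C_0$, this has probability tending to one, by Bernstein's inequality and a union bound over intervals with endpoints in $\{0,1/M,\dots,1\}$. In this appendix the design is fixed and regular, and $M$ is large. We write $N=\lfloor M^{2/3}\rfloor$, $e=\hat\pi-\mu$ and $d(x)=\min(x,1-x)$. The first two lemmas are versions of standard facts.

\begin{lem}\label{lem:bounds}
\begin{itemize}
\item[(i)] For $z\ge0$, we have $\PP(|e(x)|>z\rho)\le Ce^{-cz^2}$ if $d(x)\ge\rho$, and $\PP(L(x)>z\rho)\le Ce^{-cz^2}$ for all $x$.
\item[(ii)] With probability tending to one, for all points $x$ and intervals $I$,
\begin{gather}
L(x)\le\rho\log M,\qquad |e(x)|\le C\max\big(\rho,(Md(x))^{-1/2}\big)\log M,\label{eq:sup}\\
\Big|\int_Ie\Big|\le C\big(\sqrt{|I|/M}+\rho^2\big)\log^2M .\label{eq:partial}
\end{gather}
On this event, both for $f=e$ and for $f=\hat\pi-\bar\pi$,
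\begin{equation}\label{eq:integrals}
\sup|\bar\pi-\mu|\le C\rho\log M,\qquad
\int f^2\le C\rho^2\log^2M,\qquad
\int_{\{d<\rho\}}f^2+\int|f|^3\le\frac{C\log^3M}{M}.
\end{equation}
\item[(iii)] The supremum of $|\int_Ie|$ over all intervals is $O_P(M^{-1/2})$.
\end{itemize}
\end{lem}

\begin{proof}
Let $N_i=\min(N,i,M+1-i)$ and $j=i+N_i-1$. By the min-max formula for isotonic regression,
\[
\hat\pi_i\le\frac1M+\mu(x_j)+\max_{l\le i}\frac1{j-l+1}\sum_{r=l}^j(y_r-\mu(x_r)).
\]
By regularity, $\mu(x_j)\le\mu(x_i)+C\rho$. If $T_m$ is the sum of the $m$ centred outcomes ending at $j$, then $\exp(4zT_m-2z^2m)$ is a supermartingale by Hoeffding's lemma. Ville's inequality bounds the probability that $T_m\ge zm$ for some $m\ge N_i$ by $\exp(-2N_iz^2)$. The lower bound is symmetric, so
\begin{equation}\label{eq:tail}
\PP\big(|\hat\pi_i-\mu(x_i)|>C\rho+z\big)\le2\exp(-2N_iz^2).
\end{equation}
Regularity also gives $|x_{i(x)}-x|\le C\log M/M$ and $N_{i(x)}\ge c\min(N,Md(x)/\log M)$. If $d(x)\ge\rho$, it gives $N_{i(x)}\ge cN$, and the first bound in (i) follows.

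If $L(x)>z\rho$ with $z\ge6$, then $J(x)$ extends at least $z\rho/2$ to one side of $x$, say to the right. The points $x+z\rho/6$ and $x+z\rho/3$ then lie in $[\rho,1-\rho]$ and have the same fitted value. Their values of $\mu$ differ by at least $cz\rho$. So the second bound in (i) follows from the first.

For \eqref{eq:sup}, apply the bound for $L$ on a grid of spacing $\rho$, and apply \eqref{eq:tail} with $z=\sqrt{\log M/N_i}$ for all $i$. The bounds \eqref{eq:integrals} follow by integration, using $|e|\le1$ where $d(x)<1/M$.

For \eqref{eq:partial}, let $I'$ be the union of the blocks contained in $I\cap[\rho,1-\rho]$. The set $I\setminus I'$ is covered by $\{d<\rho\}$ and two blocks, so $\int_{I\setminus I'}|e|\le C\rho^2\log^2M$. Cut $I'$ into at most $1+1/\rho$ intervals of length at most $\rho$. On each of them, the supremum of $|e|$ and the total variation of $e$ are at most $C\rho\log M$, because $\hat\pi$ and $\mu$ are monotone. On their subintervals, the empirical measure of the design differs from Lebesgue measure by at most $C\rho^2\sqrt{\log M}$. Integration by parts gives
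\[
\int_Ie=\frac1M\sum_{x_i\in I'}e(x_i)+O(\rho^2\log^2M)=\frac1M\sum_{x_i\in I'}(y_i-\mu(x_i))+O(\rho^2\log^2M).
\]
The second step holds because, on each block in $I'$, the fitted value is the mean outcome. Hoeffding's inequality and a union bound over index intervals now give \eqref{eq:partial}. Kolmogorov's maximal inequality gives (iii).
\end{proof}

\begin{lem}\label{lem:local}
Fix $x\in(0,1)$ and put $\ell=\rho/\gamma(x)$. Then
\[
\left(\frac{e(x)}{\ell\mu'(x)},\ \frac{\inf J(x)-x}{\ell},\ \frac{\sup J(x)-x}{\ell}\right)\to(\sigma,a,b)
\]
in distribution. For two distinct points $x$, the convergence is joint and the limits are independent.
\end{lem}

\begin{proof}
Let $i=i(x)$ and $H_j=y_1+\dots+y_j$. Define
\[
G_M\Big(\frac{j}{M\ell}\Big)=\frac{H_{i+j}-H_i-j\mu(x)}{M\ell^2\mu'(x)},\qquad -i\le j\le M-i,
\]
with linear interpolation in between and the value $+\infty$ outside. By regularity, $x_{i+j}-x=j/M+o(\rho)$ uniformly for $j=O(N)$. So $\E G_M(t)\to t^2/2$ locally uniformly. The variance tends to $|t|$, because $M\ell^3\mu'(x)^2=v(x)$. By the functional central limit theorem, $G_M\to G$ in distribution, uniformly on compact sets. For two distinct points, the processes on compact sets eventually involve disjoint sets of outcomes, so the limits are independent.

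Regularity and $\inf\mu'>0$ give $\E G_M(t)\ge ct^2-C$ for all $t$. Ville's inequality, used as above, gives $\sup_t(\E G_M(t)-G_M(t)-|t|)=O_P(1)$. Hence $G_M(t)\ge ct^2-C_M$ for all $t$, with $C_M=O_P(1)$.

The block $J(x)$ defines a chord of $G_M$. By Skorokhod's representation along subsequences and (C), this chord converges in distribution to $(\sigma,a,b)$. It differs from the vector in the statement by $o_P(1)$.
\end{proof}

The last lemma uses the following classical result, which goes back to \citet{Spitzer1956}; see \citet{Abramson2011}. Take $N$ iid variables with a continuous distribution, and record the size and the sum of each level set of their isotonic regression. The resulting unordered collection has the same law as the collection of sizes and sums over the cycles of an independent uniform random permutation of $\{1,\dots,N\}$. For such a permutation, the expected number of cycles of length $m\le N$ is $1/m$. The expected number of ordered pairs of distinct cycles of lengths $m$ and $m'$ is at most $1/(mm')$.

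\begin{lem}\label{lem:small}
For $0<\epsilon<1/3$, let $K_\epsilon$ be the number of blocks that contain at most $\epsilon N$ of the $x_i$. Then $\limsup_{M\to\infty}\rho\,\E K_\epsilon\le C\epsilon^{1/4}$.
\end{lem}

\begin{proof}
The mean outcomes of different blocks are different fractions. So at most $C\epsilon^{-2}$ blocks have a mean whose reduced denominator is at most $1/\epsilon$. We discard these blocks.

Cover $\{1,\dots,M\}$ by $O(1/\rho)$ overlapping windows of $N$ consecutive indices, such that every index interval of size at most $N/3$ lies in some window. Fix a window, and let $p$ be the event probability at its first index. Let $\PP_0$ be the law under which the outcomes in the window are iid Bernoulli$(p)$ and all others are unchanged. The true probabilities in the window are $p+O(\rho)$. Hence $\Lambda=d\PP/d\PP_0$ satisfies
\[
\E_0\Lambda^3\le(1+C\rho^2)^N\le C .
\]

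A block contained in the window is also a level set of the isotonic regression of the window alone, because its supporting line also supports the restricted cumulative sums. Add independent uniform variables on $(0,N^{-3})$ to the outcomes in the window. By the min-max formula, no fitted value moves by more than $N^{-3}$. Distinct fractions with denominators at most $N$ differ by at least $N^{-2}$. So the perturbed level sets refine the original ones, and each has the same mean of unperturbed outcomes as the level set that contains it. Every block that we count in this window therefore contains a perturbed level set of size $m\in(1/\epsilon,\epsilon N]$.

For $r\ge1$, let $T_r$ be the number of perturbed level sets with size in this range and value within $(r+1)\rho$ of $p$. The point probabilities of the binomial distribution with parameters $m$ and $p$ are at most $C/\sqrt m$. The representation by cycles thus gives $\E_0T_r^2\le\nu_r+\nu_r^2$, where
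\[
\nu_r=\sum_{1/\epsilon<m\le\epsilon N}\frac1m\cdot\frac{C(1+rm\rho)}{\sqrt m}\le Cr\sqrt\epsilon .
\]

Let $A_r$ be the event that the maximum of $|\hat\pi_i-p|$ over the window lies in $[(r-1)\rho,r\rho)$. Suppose that the window is at least $N$ indices away from both ends of the sample. Then monotonicity of $\hat\pi$ and \eqref{eq:tail} give $\PP(A_r)\le Ce^{-cr^2}$. By two applications of the Cauchy-Schwarz inequality, the expected number of counted blocks in the window is at most
\[
\sum_{r\ge1}\E_0\big(T_r\Lambda\one_{A_r}\big)
\le\sum_{r\ge1}(\E_0T_r^2)^{1/2}\,(\E_0\Lambda^3)^{1/4}\,\PP(A_r)^{1/4}\le C\epsilon^{1/4}.
\]

There are $O(1)$ other windows. In each of them, the total number of perturbed level sets has second moment $O(\log^2N)$ under $\PP_0$, and hence mean $O(\log N)$ under $\PP$. Altogether,
\[
\E K_\epsilon\le C\big(\epsilon^{1/4}/\rho+\log M+\epsilon^{-2}\big),
\]
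which proves the lemma.
\end{proof}

\end{document}
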